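\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathpazo,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tF}{\widetilde F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf A Short Proof of Quantum Sparsification\\
for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many regression objectives are sums of $m$ losses in $n\ll m$ variables.
\citet{LJ} showed that, for a broad class of losses, a quantum algorithm can
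approximate such a sum within a factor $1\pm\eps$, over $K$ dyadic scales, by
$\tO(Kn/\eps^2)$ reweighted terms. For $r$-sparse data it takes time
$\tO(K(n^\omega+nr^2+r\sqrt{mn}/\eps))$.\footnote{The notation $\tO$ hides
factors polylogarithmic in $m$, $n$ and $1/\eps$. Implied constants may depend
on the parameters $L,\theta,c$ of Definition~\ref{def:proper}, and $\omega$ is
the matrix multiplication exponent.}
Their proof imports a contractive iteration, an initialization procedure and a
sampling theorem from \citet{JLLS}. We prove the same theorem with none of the
three. Our sampling probabilities come from a running maximum of $O(\log m)$
leverage score vectors, and nothing has to converge. The sampling guarantee is
proved from scratch, by a greedy covering and a union bound. The quantum part
uses only the approximation of ordinary leverage scores and Grover search with
a simulated random string.
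\end{abstract}

\section{Introduction}

Least squares, $\ell_p$ regression and Huber regression all minimize a sum
with one term per data point. If the points greatly outnumber the variables,
most terms can be dropped and the others reweighted with little effect on the
objective. Leverage scores identify the terms to keep for the quadratic loss
\citep{SS}, and Lewis weights do so for $\ell_p$ losses \citep{BLM,CP}.
\citet{JLLS} extended the theory to losses that are not homogeneous.

A quantum computer can find these terms in time sublinear in their original
number. This was shown by \citet{AdW} for graphs, by \citet{AG} for general
quadratic losses, and by \citet{LJ} for the losses of \citet{JLLS}. The last
result has a long proof once its dependencies are counted. It perturbs the
losses to obtain a starting weight, solves a fixed-point equation approximately
at every scale, checks that neighboring solutions are comparable, and then
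appeals to the main sampling theorem of \citet{JLLS}. This suggests a question:
\begin{center}
\textit{Can general losses be sparsified directly from ordinary leverage
scores,\\ without solving for any analogue of Lewis weights?}
\end{center}

We show that they can, and obtain a short proof of the theorem of Liu and Ji
that includes its sampling step. The objective is a generalized linear model
(GLM)
\[
F(x)=\sum_{i=1}^m F_i(x),\qquad F_i(x)=f_i(\ip{a_i}{x}),
\]
where $a_1,\dots,a_m\in\RR^n$ are the rows of a matrix $A$ and
$f_i:\RR\to[0,\infty)$. Offsets $\ip{a_i}{x}-b_i$ are covered by appending $b$
to $A$ as a column.

\begin{definition}[GLM Sparsifier]
For $w\in[0,\infty)^m$, the function $\tF=\sum_i w_iF_i$ is an
$\eps$-approximate sparsifier of $F$ over $[s_{\min},s_{\max}]$ if
\[
|\tF(x)-F(x)|\le\eps F(x)\qquad\text{whenever } s_{\min}\le F(x)\le s_{\max}.
\]
Its size is the number of nonzero entries of $w$.
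\end{definition}

\subsection{Our results}

The hypotheses on the losses are those of \citet{JLLS} and \citet{LJ}.

\begin{definition}[Proper Losses]\label{def:proper}
Let $L,\theta,c>0$. The losses $f_1,\dots,f_m$ are $(L,\theta,c)$-proper if
each $h_i=\sqrt{f_i}$ satisfies, for all $y,z\in\RR$ and $\lambda\ge1$,
\[
|h_i(y)-h_i(z)|\le L\,h_i(y-z)
\qquad\text{and}\qquad
h_i(\lambda z)\ge c\lambda^\theta h_i(z).
\]
\end{definition}

Both conditions weaken as $L$ grows and $c$ shrinks, so we take $L\ge1\ge c$.
We write $K=\lceil\log_2(s_{\max}/s_{\min})\rceil\ge1$ for the number of dyadic
scales. This is the factor written $\log(s_{\max}/s_{\min})$ by Liu and Ji.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For proper losses and rows with at most $r$ nonzero entries, a quantum
algorithm finds, with high probability, an $\eps$-approximate sparsifier over
$[s_{\min},s_{\max}]$ of size $\tO(Kn/\eps^2)$ in time
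$\tO(K(n^\omega+r\sqrt{mn}/\eps))$.
\end{theorem}

This is Theorem~10 of \citet{LJ}, whose additional $nr^2$ term is not needed.
The contribution here is the proof, and Table~\ref{tab} shows what it removes.
We do not optimize logarithms. Our size bound is $O(Kn\eps^{-2}\log^4m)$,
whereas the classical size bound of \citet{JLLS} does not depend on $m$. For
the losses $|z|^p$, \citet{DK} recently obtained the sharp logarithm for
independent sampling without covering numbers. Their argument relies on
homogeneity and on a series expansion of $|z|^p$, and does not treat general
proper losses.

\begin{table}[htb]
\centering\small
\caption{The two proofs. A dagger marks a step whose analysis relies on
\citet{JLLS}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{\citet{LJ}} & \textbf{This work}\\
\midrule
Initialization & perturbed losses, initial weight$^\dagger$ & the uniform vector\\
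Iteration & contraction to a fixed point$^\dagger$ & a running maximum\\
Different scales & compatible weight scheme$^\dagger$ & independent runs\\
Sampling guarantee & quoted as a black box$^\dagger$ & proved in
Appendix~\ref{app:sampling}\\
Drawing the sample & state preparation, sum estimation & Grover search\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

\paragraph{Running leverage scores.}
To control a random sample on all of $\{x:F(x)\le s\}$, one covers this set by
finer and finer cells. Suppose that differences $v$ within a cell satisfy
$F_i(v)\le u\tau_i$ for all $i$. Below the height $u\tau_i$, the loss $f_i$ lies
above a parabola, so the cell lies in an ellipsoid. Let $\sigma_i$ be the
leverage scores of the matrix defining that ellipsoid. The cell can then be cut
into $m^{O(s/u)}$ pieces within which
\[
F_i(v)\le \tfrac u2\max\{\tau_i,\sigma_i\}.
\]
Iterated covering by ellipsoids is due to \citet{JLLS}. They arrange in advance
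that $\sigma_i=O(\tau_i)$ at every step, which is the purpose of their weight
schemes. Our observation is that one can instead \emph{replace} $\tau_i$ by
$\max\{\tau_i,\sigma_i\}$ and continue. Each replacement adds at most $n$ to
$\|\tau\|_1$, and only $O(\log m)$ are needed. The covering recursion is
therefore itself the algorithm. A related idea, averaging logarithmically many
leverage score iterates to get one-sided Lewis weights, appears in \citet{CCLY}
and \citet{JLS}.

\paragraph{An elementary sampling analysis.}
We cut each ellipsoid by the perceptron argument, which \citet{Zhang} used to
bound covering numbers. Increments between consecutive nets are bounded by a
self-normalized inequality of \citet{BT}. These two tools replace the dual
Sudakov and Dudley inequalities, and we prove each in a few lines. The
resulting bound on the error involves the error itself and is solved for it, as
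in \citet{Rud}.

\paragraph{Quantum sampling.}
The scores are never written out. As in the Lewis weight algorithm of
\citet{AG}, an entry is recomputed on demand from stored sketches. The sample
is found by Grover search, following \citet{AdW}. We search over pairs of a row
and a scale, with one random threshold per row. This keeps the time linear in
$K$ and leaves no normalizing constant to estimate.

\section{Preliminaries}

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. Letting
$\lambda\to\infty$ in Definition~\ref{def:proper} gives $h_i(0)=0$. The first
condition there gives $h_i(y-z)\le h_i(y)+Lh_i(z)$ and
$|f_i(y)-f_i(z)|\le Lh_i(y-z)(h_i(y)+h_i(z))$. Squaring, we get for
$x,y\in\RR^n$
\begin{align}
F(x-y)&\le 2L^2\bigl(F(x)+F(y)\bigr),\label{eq:triangle}\\
\bigl(F_i(x)-F_i(y)\bigr)^2&\le 2L^2F_i(x-y)\bigl(F_i(x)+F_i(y)\bigr).
\label{eq:increment}
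\end{align}

\paragraph{Quantum computational model.}
As in \citet{LJ}, the nonzero entries of a row, their positions, and the values
$f_i(z)$ can be queried in superposition. Classical data can be written to a
memory (QRAM) that is readable in superposition. Time counts gates, queries and
memory operations. Numbers, including $s_{\min}$, $s_{\max}$ and oracle
answers, occupy registers of $\tO(1)$ bits. Arithmetic on them costs $\tO(1)$
and, as in that paper, rounding errors are ignored. A weight vector is output
as the list of its nonzero entries.

\paragraph{Quantum leverage score approximation.}
Let $G\in\RR^{m\times n}$ have rows $g_i$, and let $P$ be the orthogonal
projection onto its column space. The leverage scores of $G$ are
\[
\sigma_i(G)=g_i^\top(G^\top G)^+g_i=\|Pe_i\|^2 .
\]
Their sum is $\operatorname{rank}G\le n$.

\begin{theorem}[{\citealp[Theorems 3.1 and 3.2]{AG}}]\label{thm:lev}
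Suppose the rows of $G$ have at most $r$ nonzero entries and can be computed in
superposition in time $\tO(r)$. A quantum algorithm $\mathsf{LevApprox}(G)$
runs in time $\tO(r\sqrt{mn}+n^\omega)$ and stores a classical sketch. From the
sketch and the row $g_i$, an estimate $\widetilde\sigma_i$ is computed
deterministically in time $\tO(r)$. With probability at least $1-m^{-3}$, we
have $\sigma_i(G)\le\widetilde\sigma_i\le9\sigma_i(G)$ for all $i$.
\end{theorem}

To see that the result has this form, recall that their Theorem~3.1 uses
$\tO(\sqrt{mn})$ row queries and the stated time. With high probability it
returns a matrix $H$ with $\tO(n)$ rows such that
$\frac12H^\top H\preceq G^\top G\preceq\frac32H^\top H$. Store
$Z=\Pi H(H^\top H)^+$, where $\Pi$ is a Johnson--Lindenstrauss matrix with
$O(\log m)$ rows that preserves $m$ given squared norms within $1\pm\frac12$.
Then $4\|Zg_i\|^2\in[\sigma_i(G),9\sigma_i(G)]$. The median over $O(\log m)$
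independent copies gives the stated probability.

\section{Quantum Algorithm for Running Leverage Scores}

This section defines the scores at a single scale $s>0$ and states their two
properties: they are valid for sampling, and they can be computed quickly.
Throughout, $m\ge2$.

\subsection{Running leverage scores}

We first attach a parabola $\rho z^2$ to each loss at each height $\lambda$.
Its coefficient is $f_i(t)/t^2$, as in the weights of \citet{JLLS}, at a point
$t$ where $f_i$ crosses $\lambda$.

\begin{lemma}[Quadratic Proxy]\label{lem:proxy}
There is a constant $\kappa=\kappa(L,\theta,c)\ge1$ with the following
property. Given $i\in[m]$ and $\lambda>0$, one can compute deterministically,
in time $\tO(1)$, a number $\rho_i(\lambda)\ge0$ such that
\begin{align}
\rho_i(\lambda)z^2&\le\kappa f_i(z)
&&\text{whenever } f_i(z)\le\lambda,\label{eq:below}\\
f_i(z)&\le\max\{\lambda/2,\ \kappa\rho_i(\lambda)z^2\}
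&&\text{for all } z\in\RR.\label{eq:above}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:proxy}. Now put
\[
T=\lceil2\log_2m\rceil,\qquad u_k=2^{-k}ms\quad(0\le k\le T),
\]
so that $u_0=ms$ and $u_T\le s/m$.

\begin{definition}[Running Leverage Scores]\label{def:scores}
Let $\tau^{(0)},\dots,\tau^{(T)}\in\RR^m$ satisfy
\[
\tau^{(0)}_i=1/m,\qquad
\tau^{(k+1)}_i\ge\max\{\tau^{(k)}_i,\ \sigma_i(A_k)\},
\]
where $A_k$ is the matrix with rows $\rho_i(u_k\tau_i^{(k)})^{1/2}\,a_i$. We
call $\tau=\tau^{(T)}$ a vector of running leverage scores at scale $s$.
\end{definition}

\begin{theorem}[Sampling]\label{thm:sampling}
For $0<\eps\le1$, put
\[
C=32\kappa^2L^2,\qquad
R=\bigl(27C(T+1)/\eps\bigr)^2\ln(3m)=O(\eps^{-2}\log^3m).
\]
Let $\tau$ be a vector of running leverage scores at scale $s$, and let
$\min\{1,R\tau_i\}\le q_i\le1$. Independently for each $i$, set $w_i=1/q_i$
with probability $q_i$ and $w_i=0$ otherwise. Then, with probability at least
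$1-m^{-2}$,
\[
|\tF(x)-F(x)|\le\eps s/2\qquad\text{for all $x$ with } F(x)\le s.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sampling}.

\subsection{Quantum algorithm for the scores}

Algorithm~\ref{alg:scores} follows Definition~\ref{def:scores} line by line.
Only the sketches are stored. The vectors and matrices are implicit.

\begin{algorithm}[htb]
\caption{$\mathsf{Scores}(s)$}\label{alg:scores}
\begin{algorithmic}[1]
\REQUIRE Oracles for $A$ and the losses; a scale $s>0$.
\ENSURE Query access to running leverage scores at scale $s$.
\STATE Define $\tau^{(0)}_i=1/m$.
\FOR{$k=0$ to $T-1$}
\STATE Define $A_k$ by its rows $\rho_i(u_k\tau^{(k)}_i)^{1/2}a_i$.
\STATE Store the sketch $\mathsf{LevApprox}(A_k)$, with estimates
$\widetilde\sigma^{(k)}_i$.
\STATE Define $\tau^{(k+1)}_i=\max\{\tau^{(k)}_i,\widetilde\sigma^{(k)}_i\}$.
\ENDFOR
\STATE Return the $T$ sketches, which determine $\tau=\tau^{(T)}$.
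\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum Running Leverage Scores]\label{thm:scores}
$\mathsf{Scores}(s)$ takes time $\tO(r\sqrt{mn}+n^\omega)$. Afterwards $\tau_i$
can be queried in superposition in time $\tO(r)$. With probability at least
$1-2m^{-2}$, the vector $\tau$ is a vector of running leverage scores at scale
$s$ and $\|\tau\|_1\le1+9nT$.
\end{theorem}

The proof is in Appendix~\ref{app:scores}.

\section{Quantum Algorithm for GLM Sparsification}

\subsection{The algorithm}

Algorithm~\ref{alg:main} computes scores separately at each dyadic scale. It
then keeps each row with the largest probability that any scale asks for.

\begin{algorithm}[htb]
\caption{$\mathsf{Sparsify}(\eps,s_{\min},s_{\max})$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Oracles for $A$ and the losses; $L,\theta,c$; $\eps>0$;
$s_{\max}>s_{\min}\ge0$.
\ENSURE The weights $w$ of a sparsifier.
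\STATE If $\eps\ge1$, return $w=0$. If $m\le Kn/\eps^2$, return
$w=(1,\dots,1)$.
\STATE For each $j\in[K]$, run $\mathsf{Scores}(2^js_{\min})$ to get access to
a vector $\tau^{[j]}$.
\STATE Define $q_{ij}$ as $\min\{1,R\tau^{[j]}_i\}$, rounded up to a power of
two.
\STATE Let $U_1,\dots,U_m$ be independent and uniform in $[0,1)$, held
implicitly.
\STATE Call $(i,j)$ \emph{marked} if $U_i<q_{ij}$. Find all marked pairs by
Grover search.
\STATE Return $w_i=1/\max\{q_{ij}:(i,j)\text{ marked}\}$, with $w_i=0$ if no
pair $(i,j)$ is marked.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum GLM Sparsification]\label{thm:main}
Let $A\in\RR^{m\times n}$ have at most $r$ nonzero entries per row, let
$f_1,\dots,f_m$ be $(L,\theta,c)$-proper, and let $\eps>0$ and
$s_{\max}>s_{\min}\ge0$. With probability $1-O(1/n)$,
Algorithm~\ref{alg:main} outputs an $\eps$-approximate sparsifier of $F$ over
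$[s_{\min},s_{\max}]$ of size $O(Kn\eps^{-2}\log^4(2m))$. It runs in time
\[
\tO\bigl(K\,(n^\omega+r\sqrt{mn}/\eps)\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Applications}

Theorem~\ref{thm:main} can be substituted wherever \citet{LJ} apply their
Theorem~10 to regression. We record the homogeneous case, in which one scale is
enough.

\begin{corollary}[$\ell_p$ Regression]
Fix $p\in(0,2]$ and let $0<\eps<1$. Given query access to $A$ and $b\in\RR^m$,
one can find in quantum time $\tO(n^\omega+r\sqrt{mn}/\eps)$ a vector $w\ge0$
such that, with probability $1-O(1/n)$, it has $\tO(n/\eps^2)$ nonzero entries
and
\[
\sum_iw_i|\ip{a_i}{x}-b_i|^p=(1\pm\eps)\|Ax-b\|_p^p
\qquad\text{for all }x\in\RR^n.
\]
\end{corollary}

\begin{proof}
The loss $|z|^p$ is $(1,p/2,1)$-proper, since $|z|^{p/2}$ is even and
subadditive. Apply Theorem~\ref{thm:main} to the rows $(a_i,b_i)$ and the range
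$[1,2]$. Scaling extends the guarantee to every point where $F>0$, and $\tF$
vanishes wherever $F$ does. Evaluate at $(x,-1)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:proxy}}\label{app:proxy}

Drop the index $i$ and put $D=4L^4/c^2$. We begin with the growth bounds
\citep[cf.][Lemma~1.4]{JLLS}
\begin{equation}\label{eq:growth}
D^{-1}|z/y|^{2\theta}f(y)\le f(z)\le D|z/y|^2f(y)
\qquad(0<|y|\le|z|).
\end{equation}
We have $h(-z)=|h(0)-h(-z)|\le Lh(z)$. Since $|z/y|\,y=\pm z$, it follows that
$c|z/y|^\theta h(y)\le Lh(z)$, which gives the left inequality. Now let
$k=\lceil|z/y|\rceil\le2|z/y|$. The same estimate for the pair $(z,ky)$ gives
$h(z)\le(L/c)h(ky)$, and telescoping gives $h(ky)\le kLh(y)$. This proves the
right inequality.

If $f(1)=0$, then $f\equiv0$ by \eqref{eq:growth}, and we take $\rho=0$.
Otherwise $f$ is positive away from $0$, and \eqref{eq:growth} gives
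\[
f(2^{-J})\le\lambda<f(2^J)\qquad\text{for }
J=\Bigl\lceil\frac{\log_2(2D)+|\log_2(\lambda/f(1))|}{2\theta}\Bigr\rceil .
\]
Bisect on the integer exponent, keeping a value at most $\lambda$ at the left
end and a value above $\lambda$ at the right end. This needs no monotonicity.
It finds $t=2^j$ with $f(t/2)\le\lambda<f(t)$ in $O(\log(2J))$ evaluations,
which is $\tO(1)$ because $\lambda$ and $f(1)$ fit in
registers.\footnote{The corresponding search in \citet[Appendix~C]{LJ} also
uses a bound on $f(1)$, there a polynomial one in $s_{\min}$ and $s_{\max}$.
The number of evaluations here is only doubly logarithmic in $\lambda/f(1)$.}
By \eqref{eq:growth}, $\lambda<f(t)\le4D\lambda$. Set
\[
\rho=f(t)/t^2,\qquad \kappa=D(8D^2)^{1/\theta}.
\]

We claim that for nonzero $y,z$,
\begin{equation}\label{eq:compare}
f(z)\le8Df(y)\quad\Longrightarrow\quad f(y)/y^2\le\kappa f(z)/z^2 .
\end{equation}
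If $|z|\le|y|$, this follows from the right inequality in \eqref{eq:growth}
with $y$ and $z$ exchanged. If $|z|>|y|$, the left inequality gives both
$f(y)\le Df(z)$ and $|z/y|^{2\theta}\le8D^2$, and the claim follows again.

The lemma is trivial at $z=0$, so let $z\ne0$. If $f(z)\le\lambda$, then
$f(z)\le f(t)$, and \eqref{eq:compare} gives $\rho\le\kappa f(z)/z^2$. This is
\eqref{eq:below}. If $f(z)>\lambda/2$, then $f(t)\le8Df(z)$, and
\eqref{eq:compare} gives $f(z)/z^2\le\kappa\rho$. This is \eqref{eq:above}.
\qed

\section{Proof of Theorem~\ref{thm:sampling}}\label{app:sampling}

\subsection{Two elementary tools}

\begin{lemma}[Greedy Partition]\label{lem:greedy}
Let $G\in\RR^{m\times n}$ and $b,\delta>0$. The set $\{x:\|Gx\|^2\le b\}$ can
be split into at most $(3m)^{\lfloor b/\delta^2\rfloor}$ classes so that any
$x,x'$ in the same class satisfy $(G(x-x'))_i^2\le4\delta^2\sigma_i(G)$ for all
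$i$.
\end{lemma}

\begin{proof}
We have $(Gx)_i=\ip{Pe_i}{Gx}$, so indices with $\sigma_i(G)=0$ can be ignored.
For the others, let $v_i$ be the unit vector $Pe_i/\sqrt{\sigma_i(G)}$. Start
from $z=Gx$. While some $i$ has $|\ip{v_i}{z}|>\delta$, take the first such $i$
and subtract $\delta\operatorname{sign}(\ip{v_i}{z})\,v_i$ from $z$. Each step
lowers $\|z\|^2$ by more than $\delta^2$, so there are at most
$d=\lfloor b/\delta^2\rfloor$ steps.

Classify $x$ by its sequence of signed indices. There are at most
$(2m+1)^d\le(3m)^d$ sequences. If $x,x'$ have the same sequence and end at
$z,z'$, then $G(x-x')=z-z'$. Hence $|\ip{v_i}{G(x-x')}|\le2\delta$ for all $i$.
\end{proof}

\begin{lemma}[{\citealp[Lemma~B.1]{BT}}]\label{lem:tail}
Let $X_1,\dots,X_m$ be independent, bounded and of mean zero, and put
$V=\sum_i(X_i^2+\EE X_i^2)$. For fixed $\beta,\gamma>0$, with probability at
least $1-2e^{-\gamma}$,
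\[
\Bigl|\sum_iX_i\Bigr|\le\frac{\beta V}{2}+\frac\gamma\beta .
\]
\end{lemma}

\begin{proof}
The function $\ln(1+z+z^2/2)-z+z^2/2$ vanishes at $0$, and its derivative
$z(2+z+z^2)/(2+2z+z^2)$ has the sign of $z$. Thus
$e^{z-z^2/2}\le1+z+z^2/2$ on $\RR$, and so
\[
\EE e^{\pm\beta X_i-\beta^2X_i^2/2}\le1+\beta^2\EE X_i^2/2
\le e^{\beta^2\EE X_i^2/2}.
\]
By independence, $\EE\exp(\pm\beta\sum_iX_i-\beta^2V/2)\le1$. Apply Markov's
inequality for each sign.
\end{proof}

\subsection{Nets}

With $\tau^{(k)}$ and $A_k$ as in Definition~\ref{def:scores}, put
\[
B=\{x:F(x)\le s\},\qquad
Q_k=\{v:F_i(v)\le u_k\tau^{(k)}_i\text{ for all }i\},\qquad
d_k=\lfloor Cs/u_k\rfloor .
\]

\begin{lemma}\label{lem:nets}
There are sets $\{0\}=N_0\subseteq N_1\subseteq\dots\subseteq N_T\subseteq B$
with $B\subseteq N_k+Q_k$ and $|N_k|\le(3m)^{d_k}$ for every $k$.
\end{lemma}

\begin{proof}
Since $u_0\tau_i^{(0)}=s$, we have $B\subseteq Q_0$. Suppose $N_k$ has been
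built. For $y\in N_k$, consider the cell $B\cap(y+Q_k)$, which contains $y$. By
\eqref{eq:below} and \eqref{eq:triangle}, every $x$ in the cell satisfies
\[
\|A_k(x-y)\|^2\le\kappa F(x-y)\le4\kappa L^2s .
\]
Apply Lemma~\ref{lem:greedy} to the vectors $x-y$, with $G=A_k$,
$b=4\kappa L^2s$ and $\delta^2=u_k/(8\kappa)$. It splits the cell into at most
$(3m)^{d_k}$ classes. For $x,x'$ in one class, \eqref{eq:above} gives
\[
F_i(x-x')\le\max\Bigl\{\frac{u_k\tau_i^{(k)}}2,\
4\kappa\delta^2\sigma_i(A_k)\Bigr\}
=u_{k+1}\max\{\tau_i^{(k)},\sigma_i(A_k)\}
\le u_{k+1}\tau_i^{(k+1)} .
\]
That is, $x-x'\in Q_{k+1}$. Form $N_{k+1}$ by choosing one point from each
nonempty class of each cell, and choose $y$ itself from its own class. Then
$N_k\subseteq N_{k+1}$ and $B\subseteq N_{k+1}+Q_{k+1}$. Finally,
$|N_{k+1}|\le(3m)^{2d_k}\le(3m)^{d_{k+1}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}

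Let $\Delta=\tF-F$ and $E=\sup_B|\Delta|$. This supremum is finite because
$0\le\tF\le F/\min_iq_i$. Put
\[
\eta=\sqrt{\ln(3m)/R}=\frac{\eps}{27C(T+1)} .
\]

\paragraph{Step 1: one increment.}
Let $x,y\in B$ with $x-y\in Q_k$. Then $\Delta(x)-\Delta(y)=\sum_iX_i$, where
the variables $X_i=(w_i-1)(F_i(x)-F_i(y))$ are independent and have mean zero.
If $q_i=1$, then $X_i=0$. Otherwise $q_i\ge R\tau_i\ge R\tau_i^{(k)}$, and
\[
(w_i-1)^2+\EE(w_i-1)^2\le(w_i^2+1)+\Bigl(\frac1{q_i}-1\Bigr)
=\frac{w_i+1}{q_i}\le\frac{w_i+1}{R\tau^{(k)}_i}.
\]
Combine this with \eqref{eq:increment} and $F_i(x-y)\le u_k\tau_i^{(k)}$. Since
$\tF+F\le2s+E$ on $B$, for every outcome of the sampling we get
\begin{equation}\label{eq:V}
V=\sum_i(X_i^2+\EE X_i^2)
\le\frac{2L^2u_k}{R}\sum_i(w_i+1)\bigl(F_i(x)+F_i(y)\bigr)
\le\frac{8L^2u_k}{R}(s+E).
\end{equation}

\paragraph{Step 2: increments between nets.}
Before sampling, fix the nets of Lemma~\ref{lem:nets}. For each $k<T$ and each
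$x\in N_{k+1}\setminus N_k$, fix a parent $y\in N_k$ with $x-y\in Q_k$. Such an
$x$ exists only if $d_{k+1}\ge1$. Apply Lemma~\ref{lem:tail} to this pair with
\[
\beta=\frac{\eta R}{u_k},\qquad
\gamma=4d_{k+1}\ln(3m)\le\frac{8Cs}{u_k}\,\eta^2R .
\]
By \eqref{eq:V}, outside an event of probability at most $2(3m)^{-4d_{k+1}}$,
\begin{equation}\label{eq:link}
|\Delta(x)-\Delta(y)|\le4L^2\eta(s+E)+8C\eta s\le9C\eta(s+E).
\end{equation}
Level $k$ has at most $(3m)^{d_{k+1}}$ such pairs, and $T\le2m$. Hence
\eqref{eq:link} holds for all pairs at all levels, except with probability at
most $2T(3m)^{-3}\le m^{-2}$. Assume from now on that it does.

\paragraph{Step 3: summing the increments.}
Given any $x\in B$, choose $y\in N_T$ with $x-y\in Q_T$. By Cauchy--Schwarz,
\eqref{eq:V}, $u_T\le s/m$ and $R^{-1/2}\le\eta$,
\[
|\Delta(x)-\Delta(y)|\le\sqrt{mV}\le\sqrt{8L^2s(s+E)/R}\le9C\eta(s+E).
\]
Following parents leads from $y$ to $0$ in at most $T$ steps, and
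$\Delta(0)=0$. Summing along this path and taking the supremum over $x$ gives
\[
E\le9C(T+1)\eta\,(s+E)=\frac\eps3(s+E).
\]
Therefore $E\le\eps s/(3-\eps)\le\eps s/2$. \qed

\section{Proof of Theorem~\ref{thm:scores}}\label{app:scores}

Suppose the first $k$ sketches are stored. Given $i$, start from
$\tau_i^{(0)}=1/m$ and make one forward pass over $l=0,\dots,k-1$. From
$\tau_i^{(l)}$ compute $\rho_i(u_l\tau_i^{(l)})$, then row $i$ of $A_l$, then
$\widetilde\sigma_i^{(l)}$, and then $\tau_i^{(l+1)}$. No other row is needed.
By Lemma~\ref{lem:proxy} and Theorem~\ref{thm:lev}, each of these at most $T$
steps costs $\tO(r)$. So $\tau_i^{(k)}$ and row $i$ of $A_k$ are computed in
time $\tO(r)$. The pass is deterministic, so it can be run reversibly on a
superposition of indices and uncomputed once at the end.

Theorem~\ref{thm:lev} therefore applies in each of the $T=O(\log m)$ rounds,
which gives both time bounds. All rounds succeed except with probability
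$Tm^{-3}\le2m^{-2}$. In that case Definition~\ref{def:scores} is satisfied, and
\[
\|\tau\|_1\le1+\sum_{k<T}\sum_i9\sigma_i(A_k)\le1+9nT .\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two standard quantum facts.

\begin{theorem}[{\citealp[Claims 1 and 2]{AdW}}]\label{thm:grover}
\leavevmode
\begin{enumerate}
\item[(a)] A quantum algorithm that runs in time $t$ and queries a uniformly
random string can be simulated without the string, with the same output
distribution, in time $\tO(t)$.
\item[(b)] If at most $M$ of $N$ items are marked, where $M\ge1$, repeated
Grover search finds all of them with probability at least $2/3$, using
$\tO(\sqrt{NM})$ operations and tests of whether an item is marked.
\end{enumerate}
\end{theorem}

We run (b) $O(\log m)$ times and keep every returned item that is marked. This
lowers its failure probability to $m^{-2}$.

\paragraph{Trivial cases.}
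If $\eps\ge1$, then $w=0$ is a sparsifier. If $m\le Kn/\eps^2$, which includes
the case $s_{\min}=0$, then $F$ itself is small enough, and listing its weights
takes time $\tO(m)\le\tO(\sqrt{Kmn}/\eps)$. So assume $\eps<1$ and
$m>Kn/\eps^2$. In particular, $m\ge2$ and $K,n<m$.

\paragraph{Approximation.}
By Theorem~\ref{thm:scores}, all $K$ calls to $\mathsf{Scores}$ succeed except
with probability $2Km^{-2}$. Fix their outputs, assumed successful, and put
$q_i=\max_jq_{ij}$. Row $i$ belongs to a marked pair exactly when $U_i<q_i$,
and then a pair attaining the maximum is marked. Thus the weights defined in
line~6 are
\[
w_i=\mathbf 1[U_i<q_i]/q_i .
\]
They are independent, and $q_i\ge\min\{1,R\tau_i^{[j]}\}$ for every $j$. So,
except with probability $Km^{-2}$, the conclusion of
Theorem~\ref{thm:sampling} holds at every scale $s_j=2^js_{\min}$, $j\in[K]$.
If $s_{\min}\le F(x)\le s_{\max}$, then $s_j/2\le F(x)\le s_j$ for some
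$j\in[K]$, and hence
\[
|\tF(x)-F(x)|\le\eps s_j/2\le\eps F(x).
\]

\paragraph{Size.}
For fixed $j$, the number of marked pairs $(i,j)$ is a sum of independent
indicators. Its mean is at most $\mu=2R(1+9nT)$. By the Chernoff bound, it
exceeds $2\mu$ with probability at most $e^{-\mu/3}\le m^{-2}$. So, except with
probability $Km^{-2}$, the number of marked pairs is at most
\[
M=2\mu K=O(Kn\eps^{-2}\log^4m).
\]
This also bounds the size of the sparsifier.

\paragraph{Time.}
Line~2 costs $\tO(K(r\sqrt{mn}+n^\omega))$. Suppose for now that the $U_i$ can
be queried. Each $q_{ij}$ is a power of two in $[1/m,1]$, so only the first
$\lceil\log_2m\rceil$ binary digits of $U_i$ matter. Testing a pair $(i,j)$
reads these digits, the row $a_i$ and the sketches of scale $j$ alone, and
costs $\tO(r)$. By Theorem~\ref{thm:grover}(b), searching the $mK$ pairs costs
\[
\tO\bigl(r\sqrt{mK\cdot M}\bigr)=\tO\bigl(Kr\sqrt{mn}/\eps\bigr).
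\]
Line~6 costs $\tO(r\min\{M,mK\})$, which is no larger. We stop every subroutine
at its time bound, so the total bound holds on every run.
Theorem~\ref{thm:grover}(a) then removes the random string without changing the
output distribution.

The total failure probability, including that of the search, is at most
$(4K+1)m^{-2}\le5/m\le5/n$. \qed

\end{document}
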